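# The Price of Deciding Quickly: Approximability of Regret-Based LTL Planning in Partially-Known Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much regret a robot must accept if it has to plan in polynomial time. The robot has a co-safe LTL task, and its map has $k$ unknown regions whose successors are revealed on arrival. Existing exact methods for minimizing regret are exponential in $k$. We work under two conditions: every unknown region has a least successor-pattern, and every unknown region matters in only one state of the task automaton. The first holds for maps with possible transitions, and the second holds for all reach-avoid tasks. Under both, we give a planner that is polynomial in the map and the automaton and whose regret is at most $2k$ times the minimum. This ratio is essentially optimal: unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time planner achieves $k^{1-\varepsilon}$ for any $\varepsilon>0$, even with randomization. If either condition is dropped, no deterministic polynomial-time planner achieves even an exponential ratio, unless $\mathrm P=\mathrm{NP}$. The lower bounds use one-way transitions. For reachability on undirected maps with $k$ possible walls and a guaranteed route, our planner has ratio $4k$.

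## 1 Introduction

Temporal logic is a standard language for describing robot missions [1]. When the map is known, an optimal plan for a co-safe linear temporal logic (scLTL) task is a shortest path in a product graph. When part of the map is missing, the robot can replan as it learns [2, 3]. It must then also decide which missing facts are worth a detour.

Zhao, Zhu, Feng and Yin [4] proposed to make this decision by minimizing *regret*: the largest gap, over all possible environments, between the cost paid and the best cost in hindsight. Consider a possible shortcut at the end of a side corridor. A pessimistic robot never looks at it, however much it might save. An optimistic robot always looks, however long the corridor is. Either can have arbitrarily more regret than necessary. The algorithm of [4] weighs the two risks by solving a game whose vertices record everything observed so far. It is polynomial in the size of that game, but the game is exponential in the number $k$ of unknown regions. The approach has been developed further for robots [5], supervisory control [6] and robot teams [7], and [7] identifies its computational cost as the obstacle to scaling it.

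In this paper, we determine what can be guaranteed without the exponential game. We use two conditions, stated precisely in Section 2. Condition A1 says that each unknown region has a pattern in which all its doubtful transitions are absent. Condition A2 says that each unknown region matters in only one state of the task automaton. Let $R^*$ be the minimum regret. Our results are the following.

- Under A1 and A2, a polynomial-time planner has regret at most $2kR^*$ (Theorem 1). In particular, it has zero regret whenever some strategy does. For reachability on undirected maps with $k$ possible walls and a guaranteed route, the bound is $4kR^*$ (Theorem 2).
- Under A1 and A2, no polynomial-time planner guarantees $k^{1-\varepsilon}R^*$ on directed maps, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 3).
- Without A1, or without A2, even an exponential ratio is impossible for deterministic polynomial-time planners, unless $\mathrm P=\mathrm{NP}$ (Theorem 4). This applies to the firefighting task of [4].

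Regret in graph games was studied by Filiot, Le Gall and Raskin [8]. The setting closest to ours is regret against memoryless adversaries, for which Hunter, Pérez and Raskin [9] proved hardness of exact threshold problems with infinite-horizon payoffs. We borrow from them the use of directed disjoint paths as a source of hardness. Papadimitriou and Yannakakis [10] proved that optimizing the competitive ratio in the Canadian traveller problem is PSPACE-complete. For non-adaptive plans with interval costs, regret has a 2-approximation [11]. To our knowledge, no earlier polynomial-time planner for the adaptive problem has a proved ratio to $R^*$, and the best possible ratio was not known.

Section 2 formulates the problem. Section 3 identifies regions that every good strategy must visit. Section 4 gives the planner, and Section 5 gives the lower bounds. Section 6 works through an example, and Section 7 concludes. The proofs are in the appendices.

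## 2 Planning in Partially-Known Environments

### 2.1 Maps, Strategies and Regret

We use the model of [4]. A *partially-known weighted transition system* (PK-WTS) is a tuple $\mathbb T=(X,x_0,\Delta,w,\mathcal{AP},L)$. It has regions $X$, an initial region $x_0$, transition costs $w$ and labels $L:X\to2^{\mathcal{AP}}$. Costs are non-negative integers written in binary. Each region $x$ has a non-empty family $\Delta(x)\subseteq2^X$ of *successor-patterns*. The region is *unknown* if $|\Delta(x)|>1$, and $k$ is the number of unknown regions.

An *environment* $T\in\mathbb T$ fixes one pattern for each region. The agent observes the pattern of a region on entering it. A *strategy* maps the observations so far to a next move, or stops.

An scLTL task $\phi$ is given by the minimal deterministic automaton $\mathcal A_\phi=(Q,q_0,2^{\mathcal{AP}},f,Q_F)$ of its good prefixes. A strategy $\xi$ is *winning* if, in every $T$, it produces a finite path $\rho_\xi^T$ whose trace is accepted. We assume that a winning strategy exists and that the task is not already complete at $x_0$. With minima taken over winning strategies, put

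$$
\mathrm{opt}(T)=\min_\xi \mathrm{cost}(\rho^T_\xi),\qquad
\mathrm{reg}(\xi)=\max_{T\in\mathbb T}\big(\mathrm{cost}(\rho^T_\xi)-\mathrm{opt}(T)\big),\qquad
R^*=\min_\xi\mathrm{reg}(\xi).
$$

### 2.2 Problem Formulation

A strategy may be too large to write down, so we let the agent compute its moves during the mission.

**Definition 1 (Planner).** A *polynomial-time planner* receives $\mathbb T$ and $\mathcal A_\phi$ and executes a winning strategy. It computes each move in time polynomial in the input size and the number of moves so far. It has *ratio* $\alpha$ if its regret is at most $\alpha R^*$ on every input. For a randomized planner, the cost in each environment is replaced by its expectation.

**Problem 1.** Find the best ratio that a polynomial-time planner can have.

The *product graph* has initial state $s=(x_0,f(q_0,L(x_0)))$. It has an arc from $(x,q)$ to $(x',f(q,L(x')))$, of cost $w(x,x')$, whenever $x'$ belongs to some pattern of $x$. A product state is *useful* if it is non-accepting and lies on a path from $s$ to an accepting state. Our conditions are:

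- **A1.** Every $\Delta(x)$ has a *least* pattern, contained in all its other patterns.
- **A2.** Every unknown region occurs in at most one useful state.

Under A1, we call transitions in the least pattern *sure* and all others *doors*. A door is *open* if it is present in the environment.

Condition A1 holds whenever each doubtful transition may be present or absent independently. Condition A2 holds on every map for every reach-avoid task $\psi_1\,U\,\psi_2$ with Boolean $\psi_1,\psi_2$, because only one automaton state can be useful. It also holds for longer missions whose stages involve separate unknown regions.

## 3 Pessimistic Environments and Critical Vertices

We assume A1 and A2 in this section and the next.

### 3.1 Reduction to a Graph with Doors

Keep the useful product states and merge the accepting states into one vertex $t$. A vertex is *safe* if sure arcs lead from it to $t$. Let $G$ be the subgraph on the safe vertices. Let $U$ be the set of vertices of $G$, other than $t$, that come from unknown regions. By A2, $|U|\le k$, and the patterns at different vertices can be chosen independently.

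**Lemma 1.** *Every winning strategy stays in $G$ until it reaches $t$. Moreover, $\mathrm{opt}(T)$ is the length of a shortest $s$–$t$ path of $G$ that is present in $T$.*

From now on we work in $G$.

### 3.2 Critical Vertices

The planner keeps a set $I\subseteq U$ of *inspected* vertices. A door is *uninspected* if its tail is not in $I$. The *pessimistic environment* $T_I$ has the observed patterns on $I$ and least patterns elsewhere. Every arc of $T_I$ is present in the actual environment.

Write $D(u,v)$ for distance in $T_I$. Define the *excess*

$$
\mathrm{ex}(u,v)=D(s,u)+D(u,v)-D(s,v),
$$

with $\mathrm{ex}(u,v)=\infty$ if $D(s,u)$ or $D(u,v)$ is infinite. This is the extra cost of going to $v$ by way of $u$, a notion familiar from orienteering [12]. A vertex $v$ is *$r$-near* if $\mathrm{ex}(v,t)\le r$.

**Definition 2 (Critical Vertex).** A vertex $x\in U\setminus I$ is *$r$-critical* if there is a simple path $P$ from $x$ to an $r$-near vertex $y$ such that

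1. every arc of $P$ is in $T_I$ or is an uninspected door;
2. no interior vertex of $P$ is $r$-near; and
3. $D(s,x)+w(P)<D(s,y)-2r$.

Informally, $P$ is a possible shortcut with a large saving. A strategy with small regret visits only near vertices in $T_I$, so $x$ is its only chance to discover this shortcut.

**Lemma 2.** *Let $r\ge R^*$, and let $\pi$ be the $s$–$t$ walk of a minimum-regret strategy in $T_I$. Then $\pi$ visits every $r$-critical vertex. Moreover, $\mathrm{ex}(x,y)\le r$ whenever $x$ occurs no later than $y$ on $\pi$.*

## 4 A Polynomial-Time Planning Algorithm

### 4.1 The Planner

For $Y\subseteq U\setminus I$, let $C(Y,r)$ be the set of $r$-critical vertices in $Y$. A *leader* is a vertex $x\in C(Y,r)$ such that

$$
\mathrm{ex}(x,y)\le r\quad\text{for all }y\in C(Y,r)\cup\{t\}.
$$

An integer $r$ *passes* for $Y$ if $C(Y,r)$ is empty or has a leader. By Lemma 2, every $r\ge R^*$ passes: the first member of $C(Y,r)$ on $\pi$, if there is one, is a leader.

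> **Algorithm 1.** Set $I\leftarrow\emptyset$, $u\leftarrow s$ and $r\leftarrow0$. Repeat the following round.
>
> 1. Set $Y\leftarrow\{y\in U\setminus I:\mathrm{ex}(u,y)\le r\}$.
> 2. If $r$ does not pass for $Y$, increase it to an integer that passes and whose predecessor does not. The set $Y$ stays fixed during this step.
> 3. If $C(Y,r)=\emptyset$, follow a shortest path of $T_I$ from $u$ to $t$ and stop.
> 4. Otherwise, follow a shortest path of $T_I$ from $u$ to a leader $x$. Record its pattern, add $x$ to $I$, and set $u\leftarrow x$.

Observations made at other vertices along the way are ignored.

Step 2 is done by bisection. The length of a shortest sure $s$–$t$ path is at least $R^*$, so it passes. Keeping one failing and one passing endpoint produces two consecutive integers as required; no monotonicity is needed. Every failing integer is below $R^*$, so

$$
r\le R^*\quad\text{throughout the execution.}\tag{1}
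$$

There are at most $k+1$ rounds. Whether $x$ is critical is decided by one shortest-path search from $x$ that does not continue past other near vertices. The algorithm therefore runs in polynomial time.

### 4.2 Properties of the Algorithm

Fix the actual environment $T$ and number the rounds $0,\dots,m$. Round $j$ moves from $u_j$ to $u_{j+1}$, where $u_0=s$ and $u_{m+1}=t$. Write $I_j,T_j,D_j,\mathrm{ex}_j,Y_j$ for the objects of that round. Let $r_j$ be the value of $r$ after Step 2, let $r_{-1}=0$, and let $C_j=C(Y_j,r_j)$.

The first lemma bounds the cost of exploring.

**Lemma 3.** *The total cost is at most $D_m(s,t)+m\,r_m$.*

The second controls the cost of not exploring. Charge a *toll* for each uninspected door that a path uses. Call an $s$–$t$ path *preferred* if it is simple, has minimum length including tolls, and subject to this uses the fewest uninspected doors.

**Lemma 4.** *Fix a round $n$ and an environment $T'$ that agrees with $T$ on $I_n$. Let the toll be $2r_n$. If a preferred path in $T'$ uses a door that is uninspected in round $n$, then the tail of the first such door belongs to $C_n$.*

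Since $C_m$ is empty, no shortcut left behind is worth its tolls. Together, the two lemmas give the main algorithmic result.

**Theorem 1.** *Under A1 and A2, Algorithm 1 is a polynomial-time planner with ratio $2k$. More precisely, suppose it inspects $m$ vertices in $T$, and some shortest simple $s$–$t$ path in $T$ uses $\ell$ doors that remain uninspected. Then its cost is at most*

$$
\mathrm{opt}(T)+(m+2\ell)\,R^*.
$$

**Remark 1.** The planner is not given $R^*$. Indeed, even under A1 and A2, approximating the number $R^*$ within an exponential factor is NP-hard (Appendix I). The planner needs only the lower bounds (1) that it finds along the way.

### 4.3 Walls Seen from Both Sides

In the Canadian traveller model [10], the graph is undirected and each of $k$ doubtful edges may be present or absent. The status of an edge is seen from either endpoint. This is not a PK-WTS, because two regions share an observation.

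Regret is defined as before. Call a doubtful edge *uninspected* if neither endpoint is in $I$, and replace $U\setminus I$ by the set of endpoints of uninspected edges.

**Theorem 2.** *Consider travel from $s$ to $t$ in this undirected model, and suppose that sure edges connect $s$ to $t$. Then Algorithm 1 runs in polynomial time and has regret at most $4kR^*$.*

## 5 Limits of Polynomial-Time Planning

### 5.1 A Nearly Linear Ratio Is Necessary

**Theorem 3.** *Let $0<\varepsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time planner, deterministic or randomized, has ratio $k^{1-\varepsilon}$ on PK-WTSs satisfying A1 and A2. This holds even for the task $\lozenge\,\mathsf{goal}$, with unit costs and one door per unknown region.*

A digraph $H$ with distinct terminals $a,b,c,d$ is *linked* if it has vertex-disjoint paths from $a$ to $b$ and from $c$ to $d$. Deciding this is NP-complete [13]. We may assume that $H$ contains the arcs $c\to b$ and $b\to d$, since neither of two such disjoint paths can use them.

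The *block* of $H$ is obtained by replacing each arc $v\to v'$ with a sure transition from $v$ to a new region, followed by a door from that region to $v'$. A *valid pair* of order $n$ consists of two such digraphs $H^0,H^1$ on $\{1,\dots,n\}$, with terminals $1,2,3,4$, exactly one of which is linked.

Given $N$ valid pairs $(H_i^0,H_i^1)$ of order $n$, put $M=4Nn^2$ and $W=M^2$. We build a map with hubs $h_1,\dots,h_{N+1}$ and a goal $t$. The agent starts at $h_1$. For each stage $i$ and side $\sigma\in\{0,1\}$, the map has a *gate* $g_i^\sigma$ and a copy $B_i^\sigma$ of the block of $H_i^\sigma$. There are at most $M$ regions. The remaining transitions are:

- **Ascent:** $h_i\to g_i^\sigma$, a door $g_i^\sigma\to a_i^\sigma$, and $b_i^\sigma\to h_{i+1}$.
- **Back entrances:** $h_{i+1}\to a_i^\sigma$.
- **Descent:** $h_{N+1}\to c_N^0$; $d_i^0\to c_i^1$ for all $i$; $d_i^1\to c_{i-1}^0$ for $i>1$; and $d_1^1\to t$.
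- **Resets:** from every region other than $h_1$ and $t$ to $h_1$. A reset from a gate costs $W$.
- **Escape:** $h_1\to t$, of cost $NW$.

All of these except the gate doors are sure. Every cost not specified is $1$.

A cheap route to the goal climbs through the hubs and descends through the blocks. A crossing of a stage on its unlinked side meets every possible descent, which makes the higher stages irrelevant. An agent that always tries the linked side first therefore meets closed gates in at most one stage.

**Proposition 1.** *This map has $R^*\le3W$.*

An agent that cannot tell the sides apart can be punished in every stage. Define its *guess* at stage $i$ as the side of the first gate of that stage that it enters within its first $NW$ moves. The guess is *wrong* if it is the unlinked side or does not exist. For each valid pair, fix two disjoint paths in its linked graph.

**Proposition 2.** *There is an environment $T^\circ$ with $\mathrm{opt}(T^\circ)\le W$ such that:*

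1. *the patterns that the agent can observe before entering a gate of stage $i$ are determined by the first $i-1$ pairs and their fixed paths;*
2. *a walk to $t$ of cost $K$ has at most $K/W$ wrong guesses.*

A planner with a sublinear ratio must thus guess most stages correctly, helped only by solutions of earlier stages. Appendix H turns such a planner into small circuits for an NP-hard problem. Hard-wiring the earlier solutions follows the student–teacher argument of Krajíček, Pudlák and Takeuti [14].

### 5.2 Neither Condition Can Be Dropped

**Theorem 4.** *Let $p$ be a polynomial with non-negative integer coefficients. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time planner has ratio $2^{p(|X|)}$ in either of these cases:*

1. *maps satisfying A1, with the fixed task $(\neg\mathsf{fire}\ U\ \mathsf{extinguisher})\wedge\lozenge\,\mathsf{fire}$;*
2. *maps with arbitrary patterns, with the fixed task $\lozenge\,\mathsf{goal}$, for which A2 holds.*

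*Case 1 also holds for the task $(\neg\mathsf{lock}\ U\ \mathsf{key})\wedge\lozenge\,\mathsf{goal}$, even if only one unknown region violates A2.*

## 6 Case Study: A Side Corridor

Return to the example of the introduction. A sure transition of cost $\beta+\gamma+1$ leads from $s$ to $t$, where $\beta,\gamma\ge1$. A corridor of cost $\beta$ in each direction joins $s$ to a region $x$, which has a door of cost $1$ to $t$. Exploring wastes $2\beta$ if the door is closed. Not exploring loses $\gamma$ if it is open. Hence $R^*=\min(2\beta,\gamma)$.

Here $x$ is $r$-critical exactly when $\gamma>2r$, and $\mathrm{ex}(x,t)=2\beta$. Step 2 returns $r=\min(\lceil\gamma/2\rceil,2\beta)$, so Algorithm 1 explores exactly when $\gamma>4\beta$. The resulting regrets are:

| $(\beta,\gamma)$ | Minimum | Algorithm 1 | Pessimistic | Optimistic |
|---|---|---|---|---|
| $(1,100)$ | 2 | 2 | 100 | 2 |
| $(50,1)$ | 1 | 1 | 1 | 100 |
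| $(1,4)$ | 2 | 4 | 4 | 2 |

The last row attains the bound of Theorem 1 for $k=1$.

## 7 Conclusions

Under A1 and A2, and assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the best polynomial-time regret ratio lies between $k^{1-\varepsilon}$ and $2k$ for every $\varepsilon>0$. Without either condition, even exponential ratios are NP-hard to attain. Our lower bounds use one-way transitions and cycles. We leave open whether undirected maps, or acyclic maps satisfying A1 and A2, admit a much smaller ratio.

## Appendix A. Proof of Lemma 1

A winning strategy stays among useful states until acceptance. Suppose that in some environment it enters an unsafe vertex, and let $v$ be the first one. Change the patterns at all unsafe vertices to their least patterns. By A2, no safe vertex is affected, so the strategy still enters $v$. A sure arc from an unsafe vertex cannot lead to a safe vertex. The strategy therefore never reaches $t$, a contradiction.

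Conversely, take any $s$–$t$ path in $G$ that is present in $T$. Follow it while its next arc is present, and otherwise take a sure route to $t$. This strategy is winning and produces the given path in $T$. ∎

## Appendix B. Proof of Lemma 2

By Lemma 1, $D(s,t)\le w(\pi)\le D(s,t)+r$. If $x$ occurs no later than $y$ on $\pi$, then

$$
D(s,x)+D(x,y)+D(y,t)\le w(\pi)\le D(s,y)+D(y,t)+r.
$$

So $\mathrm{ex}(x,y)\le r$. In particular, all vertices of $\pi$ are $r$-near.

Suppose that $\pi$ misses an $r$-critical vertex $x$, and let $P$ and $y$ be as in Definition 2. Then no tail of an arc of $P$ lies on $\pi$. At the tail of each uninspected door of $P$, switch to a pattern containing that door. These choices do not conflict, because $P$ is simple.

By A1, the resulting environment $T'$ contains both $T_I$ and $P$. The strategy never observes a changed pattern, so its walk is still $\pi$. However,

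$$
\mathrm{opt}(T')\le D(s,x)+w(P)+D(y,t)<D(s,y)+D(y,t)-2r\le D(s,t)-r\le w(\pi)-r.
$$

Its regret thus exceeds $r\ge R^*$, a contradiction. ∎

## Appendix C. Proof of Lemma 3

We first show that $\mathrm{ex}_j(u_j,t)\le r_{j-1}$. For $j=0$, the excess is zero. For $j\ge1$, the vertex $u_j$ was a leader, so $\mathrm{ex}_{j-1}(u_j,t)\le r_{j-1}$. Passing from $T_{j-1}$ to $T_j$ only adds arcs at $u_j$. If the $s$–$t$ distance is unchanged, this excess cannot increase. Otherwise a shortest $s$–$t$ path passes through $u_j$, and the excess is zero.

For $j<m$ we have $u_{j+1}\in Y_j$. Hence $\mathrm{ex}_j(u_j,u_{j+1})\le r_{j-1}$ in every round, including the last. The cost of round $j$ is at most

$$
D_j(s,u_{j+1})-D_j(s,u_j)+r_{j-1}.\tag{2}
$$

For $j<m$, the arcs added after round $j$ leave $u_{j+1}$, so $D_{j+1}(s,u_{j+1})=D_j(s,u_{j+1})$. The sum of (2) therefore telescopes. Since $r_{-1}=0$ and $r_j\le r_m$, it is at most $D_m(s,t)+m\,r_m$. ∎

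## Appendix D. Proofs of Lemma 4 and Theorem 1

**Lemma 4.** Let $P$ be the preferred path, and let $x$ be the tail of its first uninspected door. We may replace any prefix of $P$ by a path of $T_n$ and then remove cycles. As $P$ is preferred, it follows that $P[s,x]$ is a shortest path in $T_n$. It also follows that

$$
w(P[s,y])+2r_n<D_n(s,y)\quad\text{for every $y$ after $x$ on $P$}.\tag{3}
$$

Indeed, if (3) failed, replacing $P[s,y]$ would remove an uninspected door without increasing the length including tolls.

Let $i\le n$ be the first round in which $P[s,x]$ is contained in $T_i$. Then $D_j(s,x)=w(P[s,x])$ for $i\le j\le n$.

For each such $j$, the vertex $x$ is $r_j$-critical in round $j$. To see this, let $y$ be the first vertex after $x$ on $P$ that is $r_j$-near in that round. It exists because $t$ is near. Every arc of $P[x,y]$ is in $T_j$ or is uninspected in round $j$. By (3),

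$$
D_j(s,x)+w(P[x,y])<D_n(s,y)-2r_n\le D_j(s,y)-2r_j.
$$

It remains to show that $x\in Y_j$ for $i\le j\le n$. The vertex $u_i$ lies on $P[s,x]$: either $i=0$ and $u_i=s$, or this prefix uses an arc added at $u_i$. The prefix is a shortest path in $T_i$, so $\mathrm{ex}_i(u_i,x)=0$ and $x\in Y_i$.

Suppose $x\in Y_j$ with $i\le j<n$. Then $x\in C_j$, and the leader satisfies $\mathrm{ex}_j(u_{j+1},x)\le r_j$. In the next round the distance from $s$ to $x$ is unchanged, and no distance increases. So $\mathrm{ex}_{j+1}(u_{j+1},x)\le r_j$, which means $x\in Y_{j+1}$. Thus $x\in C_n$. ∎

**Theorem 1.** The algorithm uses only arcs that are present and ends at $t$, so it is winning. Apply Lemma 4 with $n=m$ and $T'=T$. Since $C_m=\emptyset$, a preferred path lies in $T_m$. Comparing it with the shortest path in the statement gives

$$
D_m(s,t)\le\mathrm{opt}(T)+2\ell\,r_m.\tag{4}
$$

Lemma 3 and (1) give the stated cost bound. The $\ell$ doors have distinct tails in $U\setminus I_m$. Hence $m+\ell\le k$, and $m+2\ell\le2k$. ∎

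## Appendix E. Proof of Theorem 2

Read the "tail" of an edge on a path as the endpoint that the path meets first. Two steps of the preceding proofs change.

**The visit to a critical vertex.** In Appendix B, the walk $\pi$ might now see the last edge of $P$ from $y$. No other vertex of $P$ is on $\pi$. If $y$ is not on $\pi$, the proof is unchanged. Otherwise the walk in $T'$ agrees with $\pi$ until it first reaches $y$. Writing $D'$ for distance in $T'$, its cost is at least

$$
D(s,y)+D'(y,t)>D(s,x)+w(P)+D'(y,t)+2r\ge\mathrm{opt}(T')+2r.
$$

This is again a contradiction. So Lemma 2 and (1) hold. The proofs of (2), Lemma 4 and (4) carry over unchanged.

**The telescoping sum.** Inspecting $u=u_{j+1}$ may now reduce the distance to $u$ itself. We claim that $\eta=D_j(s,u)-D_{j+1}(s,u)$ is at most $3r_j$.

Suppose not. A shortest simple path to $u$ in $T_{j+1}$ ends with a newly inspected edge $\{z,u\}$, and

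$$
D_j(s,z)+w(z,u)=D_j(s,u)-\eta.
$$

Let $T'$ be $T_j$ together with this edge, and give the edge the toll $2r_j$. The leader $u$ is $r_j$-near. So the route through $z$ and $u$ has length, including the toll, at most

$$
D_j(s,t)+3r_j-\eta<D_j(s,t).
$$

A preferred path in $T'$ must therefore use the edge. By (3) and $D_j(s,z)<D_j(s,u)$, it crosses from $z$ to $u$. Lemma 4 gives $z\in C_j$, so $\mathrm{ex}_j(u,z)\le r_j$. But then $\eta\le D_j(s,u)-D_j(s,z)\le r_j$, a contradiction.

Summing (2) now bounds the cost by $D_m(s,t)+4m\,r_m$. Each round but the last inspects at least one doubtful edge, so $m+\ell\le k$. By (4) and (1), the regret is at most $(4m+2\ell)R^*\le4kR^*$. ∎

## Appendix F. Proof of Proposition 1

Let $Z_i$ consist of the blocks of stages $i,\dots,N$, the hubs $h_{i+1},\dots,h_{N+1}$, and the gates of stages after $i$. The only transitions into $Z_i$ are the two gate doors of stage $i$.

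We describe a strategy. At any time, let $S$ be the set of regions reachable from $h_1$ by doors seen to be open and by sure transitions other than the escape. The strategy makes trips from $h_1$ along simple paths of this kind. If $t\in S$ before a trip, it goes to $t$ and stops.

To *sweep* is to visit an unvisited non-gate region of $S$ and reset, repeating until none remains. To *try* a gate is to visit it, pass through its door if the door is open, reset, and sweep.

For $i=1,\dots,N$, the strategy tries the gate on the linked side of stage $i$. If $h_{i+1}\notin S$ afterwards, it tries the other gate and then gives up. It also gives up after completing stage $N$. To *give up* is to take the escape, which happens only if $t\notin S$.

Before stage $i$ we have $S\cap Z_i=\emptyset$. So if the linked-side gate is closed, that stage is the last. There are thus at most two resets of cost $W$. Apart from these and the escape, there are at most $M$ trips of cost at most $M$ each. The total cost excluding the escape is at most $3W$.

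It suffices to show that, when the strategy gives up, every route to $t$ uses the escape. Suppose that some route $P$ avoids it, and let $v$ be the last region of $P$ in $S$. Every non-gate region of $S$ has been visited, so $v$ is an untried gate.

If $h_{j+1}\in S$, the back entrances put both $a_j^0$ and $a_j^1$ in $S$. In that case $v$ is not a gate of stage $j$. It follows that the strategy gave up after trying both gates of some stage $i<N$, that $h_{i+1}\in S$, and that $v$ is a gate of stage $i+1$.

After $v$, the route $P$ starts in $Z_{i+1}$ and avoids $S$. In particular, it avoids $h_1$ and $h_{i+1}$. It can leave $Z_{i+1}$ only to $c_i^0$. It must then cross $B_i^0$ from $c_i^0$ to $d_i^0$, and $B_i^1$ from $c_i^1$ to $d_i^1$. So each block of stage $i$ contains a $c$–$d$ path disjoint from $S$.

Now take a simple path witnessing $h_{i+1}\in S$. It enters a block $B_i^\sigma$ through its gate. It contains no reset and avoids $d_i^\sigma$, so it stays in that block until it leaves from $b_i^\sigma$. The block therefore contains an $a$–$b$ path inside $S$.

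The two paths in $B_i^\sigma$ are disjoint, so $\sigma$ is the linked side. But then the sweep after trying the linked-side gate would already have put $h_{i+1}$ in $S$. The other gate would not have been tried, a contradiction. ∎

## Appendix G. Proof of Proposition 2

In each stage, open the gate door on the linked side and the doors on the two fixed paths. In the unlinked block, open the doors for $c\to b$ and $b\to d$. Close all other doors. The full ascent and descent are present, so $\mathrm{opt}(T^\circ)\le M\le W$.

Until the agent takes the escape or passes the linked-side gate of stage $i$, it is confined to:

- the hubs $h_1,\dots,h_i$ and the gates of stages $1,\dots,i$;
- in each stage $j<i$, the vertices of the fixed $a$–$b$ path, the terminal $a$ of the unlinked block, and the regions subdividing arcs that leave these vertices.

Indeed, the fixed paths are disjoint, so the only open block doors in this set lie on the fixed $a$–$b$ paths. This proves the first claim. It also shows that a walk to $t$ that avoids the escape passes the linked-side gate of every stage.

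The second claim is immediate if $K\ge NW$. Otherwise the walk avoids the escape and has fewer than $NW$ moves, so every stage has a guess. Each wrong guess is a visit to a different closed gate, and leaving that gate costs $W$. ∎

## Appendix H. Proof of Theorem 3

Suppose that a planner has ratio $k^{1-\varepsilon}$. Since $k\le M$, Propositions 1 and 2 bound its expected number of wrong guesses in $T^\circ$ by

$$
\frac{W+M^{1-\varepsilon}\cdot3W}{W}=1+3(4Nn^2)^{1-\varepsilon}.
$$

For a suitable $N$ polynomial in $n$, this is at most $N/3$. The bound holds for every sequence of valid pairs.

Let $\mu$ be any distribution on valid pairs of order $n$, and draw the $N$ pairs independently from $\mu$. Some stage $i$ has a wrong guess with probability at most $1/3$. By averaging, we can fix the other pairs and the planner's random bits so that this remains true over the choice of the $i$th pair.

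The guess at stage $i$ is then computed from the $i$th pair by a polynomial-size circuit. The circuit builds the map and simulates at most $NW$ moves, stopping when the planner moves to a gate of stage $i$. By Proposition 2, it can supply all the needed observations if the fixed paths of earlier stages are hard-wired. It outputs $0$ if there is no guess. Its size bound does not depend on $\mu$.

So for every $\mu$, some circuit of this size identifies the linked side with probability at least $2/3$. By the minimax theorem, one distribution over such circuits succeeds with probability at least $2/3$ on every valid pair. There are at most $2^{2n^2}$ pairs. By Hoeffding's inequality and a union bound, the majority of some $O(n^2)$ of these circuits is correct on all of them.

Now let $\psi$ be a Boolean formula with exactly one satisfying assignment. For each variable $z$, exactly one of $\psi\wedge\neg z$ and $\psi\wedge z$ is satisfiable. Reducing both to the linkage problem and padding with isolated vertices gives a valid pair. Our circuits therefore recover the assignment, which can then be checked.

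Valiant and Vazirani [15] give a randomized polynomial-time reduction that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with inverse-polynomial probability. Repeat it until the error probability is below the reciprocal of the number of inputs of the given length, and fix the random bits. This yields polynomial-size circuits for SAT, so $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Finally, all costs are positive and polynomially bounded, and every door has cost $1$. Subdividing the longer transitions with known regions gives unit costs without changing $k$ or any regret. ∎

## Appendix I. Proof of Theorem 4

In each construction, let $M=|X|$ and put

$$
\alpha=2^{p(M)},\qquad W=\alpha M^2+1,\qquad\Lambda=\alpha(W+M^2)+M+1.
$$

Unspecified costs are $1$, and $t$ is absorbing. The initial region $s$ has two moves, one of which goes to a region $g$. Starting from an NP-complete problem, we establish:

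- **No-instances:** $R^*\le M^2$, while starting with the move to $g$ gives regret at least $W$.
- **Yes-instances:** $R^*\le W+M^2$, while starting with the other move gives regret at least $\Lambda-M$.

A planner with ratio $\alpha$ then moves to $g$ exactly on yes-instances. Its first move decides the problem.

**Case 1.** Take the block of a digraph $H$ with terminals $a,b,c,d$. Add regions $s,g,e,t$, where $e$ is labelled $\mathsf{extinguisher}$ and $t$ is labelled $\mathsf{fire}$. Add a door $g\to c$ and these sure transitions:

- $s\to g$, of cost $W$;
- $s\to e$ and $g\to e$, each of cost $2\Lambda$;
- $e\to a$, $b\to g$ and $d\to t$;
- resets from all other block regions to $a$;
- an escape $a\to t$, of cost $\Lambda$.

A successful walk visits $e$ before $t$. Let $\delta(T)$ be the distance from $a$ to $t$ avoiding $e$. Considering the last visit to $e$ gives $\mathrm{opt}(T)\ge2\Lambda+1+\delta(T)$. Equality holds, because after visiting $e$ the agent can always finish by sure transitions. We have $\delta(T)<M$ if a route avoiding $e$ and the escape exists, and $\delta(T)=\Lambda$ otherwise.

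Suppose $H$ is unlinked. Then no simple $a$–$t$ path uses the door at $g$, since it would contain the two disjoint paths. Go to $e$ and sweep the block from $a$, ignoring $g$. Take a cheap route if one is found, and otherwise escape. The regret is at most $M^2$. Starting with $s\to g$ costs at least $W+\mathrm{opt}(T)$ in every environment.

Suppose $H$ is linked. Visit $g$ first, go to $e$, and sweep, using $g$ only if its door is open. The regret is at most $W+M^2$.

Now consider a strategy that starts with $s\to e$. Let $T^-$ open exactly the doors on the two disjoint paths, and let $T^+$ also open the door at $g$. If the strategy visits $g$ in $T^-$, it pays $2\Lambda$ a second time and has regret at least $2\Lambda$. Otherwise it has the same walk in both environments, and that walk uses the escape. Its regret in $T^+$ is then at least $\Lambda-M$.

For the second task, label $e,c,t$ with $\mathsf{key},\mathsf{lock},\mathsf{goal}$, respectively. The argument is unchanged. Entering the block before $e$ now violates the task, so $g$ is the only unknown region in two useful states.

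For Remark 1, delete $s$ and $e$, start at $a$, add a sure transition $g\to a$ of cost $2\Lambda$, and ask only to reach $t$. Both A1 and A2 hold. The same arguments give $R^*\le M^2$ if $H$ is unlinked, and $R^*\ge\Lambda-M$ if it is linked.

**Case 2.** Take a 3-CNF formula $\psi$ with $n$ variables. The regions are $s,g,z,h$, the regions $y_1,\dots,y_n$ and $y_{n+1}=t$, and one region for each literal and each clause.

The known regions have these transitions: $s\to g$; $s\to h$; $z\to h$, of cost $W$; a transition from $h$ to each clause; and an escape $h\to t$, of cost $\Lambda$. Every pattern of an unknown region is a singleton:

- $g$ points to $z$ or to $y_1$;
- $y_i$, for $i\le n$, points to one of the two literals of variable $i$;
- a literal of variable $i$ points to $y_{i+1}$ or to $h$;
- a clause points to one of its literals.

Away from $s$ and $h$, motion is forced and reaches $h$ or $t$ in fewer than $M$ moves. The agent can therefore always finish, and $\mathrm{opt}(T)$ is the shortest-path distance. To *search* from $h$ is to enter each clause in turn, and to escape if none leads to $t$.

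Suppose that the forced motion from $g$ reaches $t$ without meeting $h$. It passes through one literal of each variable; declare these literals false. A clause pointing to a false literal leads to $t$. So if the search fails, every clause points to a true literal, and $\psi$ is satisfiable.

Hence, if $\psi$ is unsatisfiable, the search fails only when every route uses the escape. Going to $h$ and searching has regret at most $M^2$. Going to $g$ has regret at least $W$, as is seen when $g$ points to $z$.

If $\psi$ is satisfiable, go to $g$ and search upon reaching $h$. This has regret at most $W+M^2$. To punish the other first move, fix a satisfying assignment. Let $g$ lead to $t$ through the false literals, let all true literals point to $h$, and let every clause point to a true literal. From $h$, only the escape reaches $t$, while $\mathrm{opt}(T)\le M$. The regret is at least $\Lambda-M$. ∎
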